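\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}

\title{The Aperture Problem for Quantized Images:\\ A Gap with Exponent $2/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimating a blur kernel from a known or predicted sharp image is a linear regression, whose conditioning is measured by an aperture constant $\delta$. We ask how small $\delta$ can be when the image has integer values in $[-q,q]$, and which images make it small. Let $S$ be the kernel radius and $\ell=\log(3qS)$. We prove a gap: unless a filter of radius $2S$ annihilates the image on a window, the constant of that window, enlarged by $S$, is at least $\exp(-C(S^{2/3}\ell^{1/3}+\ell))$. The window may have any size and shape. Under the same hypothesis, two non-negative kernels of unit mass whose blurs differ there by $\eta<1$ are within $C\sqrt{\ell/\log(1/\eta)}$ of each other. For large $S$ and $S\le q\le e^{cS}$ both bounds are attained up to the constants, the second when $\ell\le\log(1/\eta)\le cS^{2/3}\ell^{1/3}$. The exponent $2/3$ is optimal for fixed $q$ as well. Finally, we show that the excluded images behave like sums of stripes: away from a margin polynomial in $S$ and $\ell$, they are annihilated by a short product of finite differences.
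\end{abstract}

\section{Introduction}
Many blind deconvolution algorithms alternate between predicting a sharp image and regressing the observation on it to obtain a kernel \cite{CL,XJ,KBF}. They rest on the model
\begin{equation}\label{model}
y=x\star k_0+\xi ,
\end{equation}
where $x$ is the sharp image or one of its derivatives, $k_0$ is the kernel and $\xi$ is noise.

Krishnan, Bruna and Fergus \cite[Proposition 3.1]{KBF} study this regression when $x$ is predicted well only on a window $\Omega$. Their error bound is governed by $1/\delta$, where $\delta$ is the smallest eigenvalue of the Gram matrix of the patches of $x$, restricted to filters of zero sum. They identify the case $\delta=0$ with the \emph{aperture problem}. The simplest example is a pattern of stripes, which cannot reveal blur along the stripes.

This leaves open what happens between $\delta=0$ and a well-conditioned regression. For real-valued images everything happens, since $\delta$ scales with the contrast. But a digital image and its finite differences take integer values. \emph{How close can a quantized image come to the aperture problem without having it?}

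We answer this in three parts. First, there is a gap. For kernels of radius $S$, an image whose $\delta$ is below roughly $\exp(-S^{2/3})$ has an exact aperture problem for kernels of radius $2S$, on a slightly smaller window (Theorem \ref{gap}). The same argument bounds the kernel error by a quantity that depends on $S$ only through $\log S$ (Theorem \ref{logstab}). Second, an exact aperture problem on a finite window forces the image to be annihilated by a product of finite differences, away from a polynomial margin (Theorem \ref{stripes}). Third, we construct images which show that the exponent $2/3$ is optimal (Theorem \ref{sharp}). When the number of gray levels lies between $S$ and $e^{cS}$, they match both stability bounds up to constants.

All results concern the kernel step. They assume that the sharp image is integer-valued and known up to a given error, and they do not address blind identifiability. They are worst-case statements with unoptimized constants, and are informative only at low noise.

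{\it Notations:} Throughout, $q,S\ge1$ are integers, $x:\Z^2\to\Z$ satisfies $|x|\le q$, and $\Omega\subset\Z^2$ is finite. We put
$$\ell=\log(3qS),\qquad \Lambda=S^{2/3}\ell^{1/3}+\ell .$$
Let $B_S=\{-S,\dots,S\}^2$ and $\Omega_S=\Omega+B_S$. The real filters supported in $B_S$ form the space $\cP_S$, and those of zero sum form $\cP_S^0$. A \emph{kernel} is a non-negative element of $\cP_S$ with sum $1$. We write $\|\cdot\|$ for the $\ell_2$ norm and $\|\cdot\|_\Omega$ for its restriction to $\Omega$. A filter $f$ \emph{annihilates} $x$ on $\Omega$ if $f\star x=0$ there. The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{Analytic and Arithmetic Approaches}

\subsection{The Aperture Constant}
With square supports, the constant of \cite{KBF} is
$$\delta_S(\Omega)=\min\{\|h\star x\|_\Omega^2:\ h\in\cP_S^0,\ \|h\|=1\}.$$
Related eigenvalues measure sharpness in Liu, Chang and Ma \cite{LCM}. Delbracio et al.\ \cite{DMAM} show that a random binary target makes kernel estimation well conditioned. These works assume good conditioning or obtain it by design, whereas we want a bound for every image.

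We shall compare $\delta_S$ with its counting version,
$$\nu_S(\Omega)=\min_{0\ne f\in\cP_S^0}\#\{i\in\Omega:\ (f\star x)(i)\ne0\}.$$
This is the least number of positions that must be deleted from $\Omega$ to create an exact aperture problem. In particular $\nu_S(\Omega)\ge1$ if and only if $\delta_S(\Omega)>0$.

\subsection{Naive Integrality}
A nonsingular integer matrix has determinant at least $1$ in absolute value. Applied to a matrix of patches, this shows that $\delta_S(\Omega)$ is either zero or at least $\exp(-CS^2\ell)$. That bound lets a single singular value absorb the whole determinant, and so ignores the fact that patches overlap. We know of no better general bound in the literature.

\subsection{Rigidity of Integer Signals}
The closest quantitative results are one-dimensional. Borwein and Erd\'elyi \cite{BE} show that a nonzero polynomial with coefficients in $\{0,\pm1\}$ has modulus at least $e^{-C/a}$ somewhere on each arc of length $a$ of the unit circle. Borwein, Erd\'elyi and K\'os \cite{BEK} find the order $\exp(-\Theta(\sqrt n))$ for the least supremum on $[0,1]$ in degree $n$. These results use the transform of an entire one-sided signal, which a window cut out of an image does not provide. Our examples follow the pigeonhole constructions of that literature.

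For stationary sequences with finitely many values, Borichev, Sodin and Weiss \cite{BSW} prove that a spectral gap, or a deep enough spectral zero, forces periodicity. Lachi\`eze-Rey \cite{LR} treats stationary fields whose spectrum is simply connected.

Kari and Szabados \cite{KS} prove that a bounded integer image annihilated by a nonzero filter on all of $\Z^2$ is annihilated by a product of differences, and is a sum of periodic images. Their proof dilates the filter. It needs an exact annihilator on the whole lattice, and produces difference vectors divisible by $s!$, where $s$ is $q$ times the $\ell_1$ norm of an integer annihilator. Corollary \ref{inverse} below allows approximate annihilators and finite windows, and its vectors have polynomial length.

\section{The Gap and Its Consequences}

\subsection{The Gap}
The following theorem is proved in Appendix \ref{appA}.

\begin{theorem}\label{gap}
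For every integer image with $|x|\le q$ and every finite $\Omega$,
$$\delta_S(\Omega_S)\ \ge\ \nu_{2S}(\Omega)\,e^{-C\Lambda}.$$
In particular, either $\delta_{2S}(\Omega)=0$ or $\delta_S(\Omega_S)\ge e^{-C\Lambda}$.
\end{theorem}

Both sides depend on the same pixels, those of $\Omega_{2S}$. The exponent arises as follows. Suppose that one filter $h$ has response $e^{-L}$. Combining shifts of $h$ on a coarse $m\times m$ grid gives a space of dimension about $m^2$ on which the response is at most $e^{Cm-L}$. For $m=cL$, this makes a patch determinant smaller by a factor $\exp(-cL^3)$. The other singular values can make up only $\exp(CS^2\ell)$. So the determinant, being an integer, vanishes once $L^3\gg S^2\ell$. This last step is classical, and goes back to the rationality theorems of P\'olya and Carlson.

It is not enough to assume $\delta_S(\Omega_S)>0$. Take $\Omega=\{0\}$ and let $x$ have just two nonzero pixels, $x(0,0)=1$ and $x(1,0)=-2$. The regression on $B_S$ is triangular, so $\delta_S(B_S)>0$. But the filter $h(i)=2^{i_1}(1_{i_2=0}-1_{i_2=1})$ on $B_S$ shows that $\delta_S(B_S)\le16^{-S}$.

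\subsection{Non-negative Kernels}
Theorem \ref{gap} says nothing about kernels until the residual is below $e^{-C\Lambda}$. Non-negativity gives a bound long before that.

\begin{theorem}\label{logstab}
Suppose that $\nu=\nu_{2S}(\Omega)\ge1$. If two kernels satisfy $\|(k-k')\star x\|_{\Omega_S}\le\sqrt\nu\,e^{-L}$ with $L>0$, then
$$\|k-k'\|^2\le C\ell/L .$$
\end{theorem}

The two theorems yield a counterpart of \cite[Proposition 3.1]{KBF} in which $\delta$ does not appear. Our estimator differs from the one there in that it imposes non-negativity and measures the residual on the window only.

\begin{corollary}\label{regress}
Let $y$ be given by (\ref{model}) with $k_0$ a kernel, and suppose that $\nu=\nu_{2S}(\Omega)\ge1$. Let $\tilde x$ be a real image with $\|\tilde x-x\|_{\Omega_{2S}}\le\epsilon$. Let $\widehat k$ minimize $\|y-\tilde x\star k\|^2_{\Omega_S}+\lambda\|k\|^2$ over kernels, with $\lambda\ge0$. If
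$$\eta=\frac{2\epsilon+2\|\xi\|_{\Omega_S}+\sqrt\lambda}{\sqrt\nu}\in(0,1),$$
then
$$\|\widehat k-k_0\|\le\min\Big\{\eta\,e^{C\Lambda},\ C\sqrt{\ell/\log(1/\eta)}\Big\}.$$
\end{corollary}

\subsection{Stripes}
It remains to describe the images with an exact aperture problem. For $0\ne v\in\Z^2$ let $\partial_vx=x-x(\cdot-v)$. A \emph{difference product} is a filter $\Delta=\partial_{v_1}\cdots\partial_{v_r}$ with $r\ge1$, and its \emph{length} is $\sum_j\|v_j\|_1$. It annihilates any sum of $r$ stripe patterns, the $j$th having period $v_j$. Vectors may repeat, so ramps are covered too. The next theorem is proved in Appendix \ref{appB}.

\begin{theorem}\label{stripes}
There is an absolute constant $C$ such that the following holds with $\tau=\lceil CS^3\ell^8\rceil$. If a nonzero filter in $\cP_S$ annihilates $x$ on $\Omega_\tau$, then a difference product of length at most $CS^2\ell^5$ annihilates $x$ on $\Omega$.
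\end{theorem}

Combined with the gap, this gives a statement about all quantized images, with no non-degeneracy hypothesis.

\begin{corollary}\label{inverse}
There is an absolute constant $C$ such that, with $\tau=\lceil CS^3\ell^8\rceil$, some difference product $\Delta$ of length at most $CS^2\ell^5$ satisfies
$$\#\{i\in\Omega:\ (\Delta x)(i)\ne0\}\ \le\ e^{C\Lambda}\,\delta_S(\Omega_\tau).$$
\end{corollary}

There is a converse at the larger radius. If $\Delta$ has length $S'$ and $\Delta x$ is nonzero at $K$ positions of $\Omega$, then testing with $\Delta$ gives $\delta_{S'}(\Omega)\le q^2(2S'+1)^2K$.

\section{Worst-Case Images}
The examples are small integer textures on a flat background, whose spectra are very weak on a square of low frequencies. They are constructed in Appendix \ref{appC}.

\begin{theorem}\label{sharp}
Put $b=\log(q+1)$. There is an absolute constant $c$ with the following property. Suppose that $\ell\le L\le c(S^2b)^{1/3}$ and let $R\ge1$ be an integer. Then there are an integer image with $|x|\le q$, a window $\Omega$ and kernels $k,k'$ such that
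$$\nu_{2S}(\Omega)\ge R,\qquad \|(k-k')\star x\|^2\le Re^{-2L},\qquad \|k-k'\|^2\ge cb/L .$$
\end{theorem}

Assume that $S$ is large and $q\le e^{c'S}$, with $c'$ a small constant. Then $L_1=c(S^2b)^{1/3}$ is an admissible value of $L$, and testing with $k-k'$ gives
\begin{equation}\label{upper}
0<\delta_S(\Omega_S)\le\nu_{2S}(\Omega)\,e^{-L_1}.
\end{equation}
So the exponent $2/3$ in Theorem \ref{gap} is optimal, already for images with values in $\{0,\pm1\}$. If also $q\ge S$, then $b\ge\ell/3$ and $L_1\ge c\Lambda$, and only the constant in Theorem \ref{gap} can be improved.

In this range of $q$ we also obtain the worst-case error. Let $\mathcal E(L)$ be the supremum of $\|k-k'\|$ over all images, windows and kernels that satisfy the hypotheses of Theorem \ref{logstab}. Then
\begin{align*}
c\sqrt{\ell/L}&\le\mathcal E(L)\le C\sqrt{\ell/L} &&\text{for }\ell\le L\le c\Lambda,\\
e^{c\Lambda-L}&\le\mathcal E(L)\le e^{C\Lambda-L} &&\text{for }L\ge C\Lambda .
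\end{align*}
The upper bounds are Theorems \ref{logstab} and \ref{gap}. The first lower bound is Theorem \ref{sharp}. For the second, take the example at $L_1$ and replace $k'$ by $k+e^{L_1-L}(k'-k)$.

The error therefore decays only logarithmically in the residual at first, and is still of order $(\ell/S)^{1/3}$ at $L=c\Lambda$. A constant multiple of $L$ later, it is exponentially small. The lower bounds apply to every estimator, even one that knows $x$, because noise equal to $(k-k')\star x$ makes the two kernels indistinguishable.

\section{Discussion}
Quantization limits how badly conditioned the kernel step can be. A regression that is conditioned much worse than $\exp(-S^{2/3}\ell^{1/3}-\ell)$ must come from an image that satisfies an exact difference equation, away from a margin.

Two quantitative questions remain. For fixed $q$, the exponents in Theorem \ref{gap} and in (\ref{upper}) differ by a factor $(\log S)^{1/3}$, and we do not know which is right. We also do not claim that the margin or the length in Theorem \ref{stripes} is optimal. The first step of its proof needs a margin of only $CS\ell^4$, and the larger margin comes from eliminating a variable.

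\appendix

\section{Proofs of Theorems \ref{gap} and \ref{logstab}}\label{appA}
We identify a filter $f$ with the Laurent polynomial $\sum_if(i)z_1^{i_1}z_2^{i_2}$, so that convolution becomes multiplication. Its \emph{widths} $d_1,d_2$ are the differences between the largest and smallest exponents of $z_1$ and of $z_2$. Widths add under multiplication.

The Mahler measure $\mu(f)$ is the geometric mean of $|f|$ on the unit torus. It is multiplicative, and by \cite{Mahler}
\begin{equation}\label{mahler}
\mu(f)\le\|f\|\le\|f\|_1\le2^{d_1+d_2}\mu(f).
\end{equation}
By Jensen's formula in each variable, $\mu(f)$ is at least the modulus of the lexicographically leading coefficient of $f$.

In this appendix $n=(4S+1)^2=\dim\cP_{2S}$. Note that $n\le25S^2$ and $\log(qn)\le3\ell$.

\begin{lemma}\label{det}
Let $\nu=\nu_{2S}(\Omega)\ge1$, let $h\in\cP_S^0$, and put $E=\|h\star x\|_{\Omega_S}/\sqrt\nu$. Suppose that $\|g\star h\|\ge a\|g\|$, with $a>0$, for all $g$ in a subspace $W\subset\cP_S$ of dimension $d\ge1$. Then $E>0$ and
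$$\log\frac1E\le\log\frac1a+2\log n+\frac{3n\ell}{d}.$$
\end{lemma}

\noindent{\it Proof.}
Call $F\subset\Omega$ a \emph{basis} if the functionals $f\mapsto(f\star x)(i)$, $i\in F$, form a basis of the dual of $\cP^0_{2S}$. A basis has $n-1$ elements. If fewer than $\nu$ positions are deleted from $\Omega$, the rest still contains a basis, by the definition of $\nu$. We can therefore extract $\lceil\nu/n\rceil$ disjoint bases one after another.

Since they are disjoint, each pixel lies in $F_S$ for at most $|B_S|\le n$ of these bases. Hence one of them satisfies
$$\|h\star x\|^2_{F_S}\le\frac{n}{\lceil\nu/n\rceil}\|h\star x\|^2_{\Omega_S}\le n^2E^2 .$$
For this $F$, define $A:\cP_{2S}\to\R^n$ by $Af=\big((f\star x)|_F,\ \sum_if(i)\big)$. This is a nonsingular integer matrix with entries bounded by $q$. So $|\det A|\ge1$, and every singular value is at most $qn$.

For $g\in W$ the filter $g\star h$ lies in $\cP^0_{2S}$, and
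$$\|A(g\star h)\|=\|g\star(h\star x)\|_F\le\|g\|_1\|h\star x\|_{F_S}\le n^2E\|g\|\le\frac{n^2E}{a}\|g\star h\| .$$
These filters form a space of dimension $d$. By the min-max principle, $d$ singular values of $A$ are at most $n^2E/a$. Thus $1\le(n^2E/a)^d(qn)^n$, which is the claim. $\square$

\medskip\noindent{\it Proof of Theorem \ref{gap}.}
We may assume $\nu_{2S}(\Omega)\ge1$. Let $h\in\cP_S^0$ have norm $1$. For an integer $1\le m\le S$, put $M=\lfloor S/m\rfloor\ge S/(2m)$ and
$$W=\{G(z_1^M,z_2^M):\ G\in\cP_m\}\subset\cP_S,\qquad d=\dim W=(2m+1)^2 .$$
Split $h$ according to residues modulo $M$:
$$h=\sum_{r\in\{0,\dots,M-1\}^2}z^r\,h_r(z_1^M,z_2^M).$$
Each $h_r$ has widths at most $2S/M\le4m$, and $G$ has widths at most $2m$. By (\ref{mahler}), for every nonzero $G$ and $h_r$,
$$\|Gh_r\|\ge\mu(G)\mu(h_r)\ge2^{-12m}\|G\|\,\|h_r\| .$$
Let $g=G(z_1^M,z_2^M)$. Different residues contribute to $g\star h$ on disjoint supports, so
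$$\|g\star h\|^2=\sum_r\|Gh_r\|^2\ge2^{-24m}\|g\|^2 .$$
Lemma \ref{det} with $a=2^{-12m}$ now gives
$$\log\frac1E\le C\Big(m+\ell+\frac{S^2\ell}{m^2}\Big).$$
The choice $m=\min\{S,\lceil(S^2\ell)^{1/3}\rceil\}$ makes the right side at most $C\Lambda$. $\square$

\medskip\noindent{\it Proof of Theorem \ref{logstab}.}
Let $h=k-k'\ne0$ and $t=\|h\|^2\le2$. The quadratic form $g\mapsto\|g\star h\|^2$ on $\cP_S$ has $n_0=(2S+1)^2\ge n/4$ eigenvalues. They lie in $[0,4]$ because $\|h\|_1\le2$, and their sum is $n_0t$.

If $d$ of them are at least $t/2$, then $4d+n_0t/2\ge n_0t$, so $d\ge nt/32$. Apply Lemma \ref{det} to the span of their eigenvectors, with $a=\sqrt{t/2}$ and $E\le e^{-L}$. After multiplication by $t$ it reads
$$tL\le\frac t2\log\frac2t+2t\log n+96\ell\le C\ell .\qquad\square$$

\medskip\noindent{\it Proof of Corollary \ref{regress}.}
Every kernel satisfies $\|(\tilde x-x)\star k\|_{\Omega_S}\le\epsilon$ and $\|k\|\le1$. Comparing $\widehat k$ with $k_0$ in the objective gives
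$$\|y-\tilde x\star\widehat k\|_{\Omega_S}\le\|\xi\|_{\Omega_S}+\epsilon+\sqrt\lambda .$$
By the triangle inequality, $\|(\widehat k-k_0)\star x\|_{\Omega_S}\le\eta\sqrt\nu$. Now apply Theorems \ref{gap} and \ref{logstab}. $\square$

\section{Proof of Theorem \ref{stripes}}\label{appB}
Call an integer Laurent polynomial \emph{cyclotomic} if, up to sign and a monomial, it is a product of factors $\Phi_p(z^w)$. Here $\Phi_p$ is the $p$th cyclotomic polynomial and $0\ne w\in\Z^2$. Such a polynomial has Mahler measure $1$.

We use the bound of Dobrowolski \cite{Dob}, extended to several variables by Amoroso and David \cite{AD}, in the explicit form of Pontreau \cite[Proposition IV.1]{Pon}. If $P\in\Z[z_1,z_2]$ is irreducible, non-constant and not cyclotomic, then
$$\log\mu(P)\ge5^{-6}\Big(\frac{\log\log e'}{\log e'}\Big)^3,\qquad e'=\max\{16,\deg P\}.$$
Every nonzero integer polynomial has $\mu\ge1$. Applying the bound to irreducible factors, we obtain:
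\begin{quote}
$(*)$ A nonzero integer Laurent polynomial with widths at most $d\ge1$ and $\log\mu<c/\log^3(3d)$ is cyclotomic.
\end{quote}

The next lemma compares a covolume with a Mahler measure, in the manner of Bombieri and Vaaler \cite{BV}.

\begin{lemma}\label{gcd}
Consider the real filters supported on a given set of $n$ points. Let $V\ne\{0\}$ be a subspace of codimension $r$, defined by linear equations with integer coefficients bounded by $Q\ge1$. Let $D$ be the greatest common divisor of the integer elements of $V$, taken with coprime integer coefficients. Then:
\begin{enumerate}
\item[(i)] $(\dim V)\log\mu(D)\le r\log(Q\sqrt n)$.
\item[(ii)] For each nonzero integer $f\in V$ there is a nonzero integer $f'\in V$ such that $f/D$ and $f'/D$ are coprime in $\Q[z_1^{\pm1},z_2^{\pm1}]$.
\end{enumerate}
\end{lemma}

\noindent{\it Proof.}
(i) The lattices $V\cap\Z^n$ and $V^\perp\cap\Z^n$ have the same covolume \cite{Sch}. The second contains $r$ independent vectors of norm at most $Q\sqrt n$. By Hadamard's inequality the covolume is at most $(Q\sqrt n)^r$.

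Take a basis $f_1,f_2,\dots$ of $V\cap\Z^n$ in echelon form, so that the lexicographically leading monomials strictly increase. Let $f_j^*$ be the Gram--Schmidt vectors. Then $f_j^*$ has the same leading term as $f_j$, and it is divisible by $D$ over $\R$. So $f_j^*/D$ has the same leading coefficient as $f_j/D$, which is a nonzero integer by Gauss's lemma. Hence $\mu(f_j^*/D)\ge1$ and $\|f_j^*\|\ge\mu(D)$. The covolume is $\prod_j\|f_j^*\|$, and (i) follows.

(ii) For each irreducible factor $P$ of $f/D$, the rational $f'\in V$ with $P\mid f'/D$ form a proper subspace. Finitely many proper subspaces cannot cover a rational vector space. $\square$

\medskip
We shall repeatedly use the following rule. If $f$ annihilates an image on $\Omega_{s+t}$ and $g\in\cP_t$, then $gf$ annihilates it on $\Omega_s$. Put
$$T=\lceil C_1S\ell^4\rceil,\qquad d=8ST,\qquad N=\lceil C_2\,dS\ell^4\rceil,$$
where $C_1$ and then $C_2$ are chosen large. Then $10N\le CS^3\ell^8$. Suppose that $0\ne h\in\cP_S$ annihilates $x$ on $\Omega_{10N}$.

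\medskip\noindent{\it Step 1: the common factor.}
Let $V$ be the space of filters in $\cP_T$ that annihilate $x$ on $\Omega_{9N}$. It contains $h\,\cP_{T-S}$. So $\dim V\ge(2T-2S+1)^2\ge T^2$, and the codimension of $V$ is at most $4S(2T+1)\le12ST$. By Lemma \ref{gcd}, its greatest common divisor $D$ satisfies
$$\log\mu(D)\le\frac{12S}{T}\log(3qT)\le\frac{C\log C_1}{C_1\,\ell^3}.$$
The space $V\cap\cP_S$ is nonzero and is defined over $\Q$, so it contains a nonzero integer filter $f_1$. Since $D$ divides $f_1$, its widths are at most $2S$, and after a shift $D\in\cP_S$. By $(*)$, $D$ is cyclotomic if $C_1$ is large. By (\ref{mahler}), the integer image $u=D\star x$ is then bounded by $q2^{4S}$.

\medskip\noindent{\it Step 2: elimination.}
Choose an integer $f_2\in V$ such that $f_1/D$ and $f_2/D$ are coprime. Multiply these quotients by monomials to obtain polynomials $a_j=z^{\alpha_j}f_j/D$ divisible by neither $z_1$ nor $z_2$. They are coprime in $\Q[z_1,z_2]$, and their partial degrees are at most $2S$ and $2T$. Comparing supports gives $\|\alpha_j\|_\infty\le4T$.

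Their resultant in $z_2$ is a nonzero polynomial $\rho\in\Z[z_1]$ of the form $\rho=g_1a_1+g_2a_2$, where $\rho,g_1,g_2$ have partial degrees at most $d$. If some $a_j$ does not involve $z_2$, we take $\rho=a_j$ instead. In either case
$$\rho D=g_1z^{\alpha_1}f_1+g_2z^{\alpha_2}f_2,$$
with multipliers in $\cP_{d+4T}\subset\cP_N$. So $\rho$ annihilates $u$ on $\Omega_{8N}$.

\medskip\noindent{\it Step 3: the horizontal factor.}
Let $V'$ be the space of polynomials in $z_1$ of degree at most $N$ that annihilate $u$ on $\Omega_{7N}$. It contains $\rho g$ whenever $\deg g\le N-d$. So its codimension is at most $d$ and its dimension is at least $N/2$. Normalize its greatest common divisor $D'$ to be a polynomial with $D'(0)\ne0$. By Lemma \ref{gcd},
$$\log\mu(D')\le\frac{2d}{N}\log\big(q2^{4S}\sqrt{N+1}\big)\le\frac{C\log C_2}{C_2\,\ell^3}.$$
Since $D'$ divides $\rho$, its degree is at most $d$, and $\log(3d)\le C\ell$. By $(*)$, $D'$ is cyclotomic if $C_2$ is large.

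Choose $f_3\in V'$ such that $\rho/D'$ and $f_3/D'$ are coprime as Laurent polynomials. B\'ezout's identity gives $z_1^jD'=g\rho+g'f_3$ with $0\le j\le d$ and $\deg g,\deg g'\le N$. Hence $D'D$ annihilates $x$ on $\Omega_{5N}$.

\medskip\noindent{\it Step 4: differences.}
Write $D'D=\pm z^\gamma\prod_j\Phi_{p_j}(z^{w_j})$. If the product is empty, then $x$ vanishes on $\Omega_{4N}$ and any difference of length $1$ will do.

Otherwise, $D'D\in\cP_{2d}$ has widths at most $2d$, so $\sum_j\phi(p_j)\|w_j\|_1\le4d$, where $\phi$ is Euler's function. Since $p\le C\phi(p)\log(3\phi(p))$, the difference product $\Delta=\prod_j(1-z^{p_jw_j})$ has length at most $Cd\ell\le CS^2\ell^5$. It is a multiple of $D'D$. The quotient lies in $\cP_{Cd\ell}$, which is contained in $\cP_N$ when $C_2$ is large. So $\Delta$ annihilates $x$ on $\Omega$. $\square$

\medskip\noindent{\it Proof of Corollary \ref{inverse}.}
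Let $\sigma$ be the margin of Theorem \ref{stripes} for radius $2S$, and take $\tau\ge\sigma+S$. Apply Theorem \ref{gap} to $\Omega_\sigma$. It gives a nonzero filter in $\cP_{2S}$ that annihilates $x$ on $\Omega_\sigma\setminus Z$, for a set $Z$ with $|Z|\le e^{C\Lambda}\delta_S(\Omega_\tau)$.

The window $\Omega'=\Omega\setminus Z_\sigma$ satisfies $\Omega'_\sigma\subset\Omega_\sigma\setminus Z$. So Theorem \ref{stripes} gives a difference product of the required length that annihilates $x$ on $\Omega'$. Finally, $|Z_\sigma|\le(2\sigma+1)^2|Z|\le e^{C\ell}|Z|$. $\square$

\section{Proof of Theorem \ref{sharp}}\label{appC}
We write $\hat f$ for the Fourier series of $f$.

\medskip\noindent{\it Step 1: a nearly band-limited kernel.}
Let $m\ge1$ and $M\ge30$ be integers. Let $P$ be the probability measure on $[-\pi,\pi]$ with density proportional to $\psi^{2m}$, where
$$\psi(\omega)=\frac{\sin(M\omega/2)}{M\sin(\omega/2)} .$$
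We have $|\psi(\omega)|\le\pi/(M|\omega|)$, and $\psi(\omega)\ge2/\pi$ for $|\omega|\le\pi/M$. Therefore
\begin{equation}\label{tail}
P(|\omega|>30/M)\le\frac{(60/M)(\pi/30)^{2m}}{(2\pi/M)(2/\pi)^{2m}}=\frac{30}{\pi}\Big(\frac{\pi^2}{60}\Big)^{2m}\le e^{-m}.
\end{equation}

Put $w(j)=\int\cos(j\omega)\,dP(\omega)$. Since $\psi^2$ is a multiple of the Fej\'er kernel, $0\le w\le1$ and $w(j)=0$ for $|j|>mM$. For $|j|\le M/60$, the bound (\ref{tail}) gives
$$w(j)\ge(1-e^{-1})\cos\tfrac12-e^{-1}>\tfrac16 .$$

Let $\varphi(j)=M\sin^2(j/M)/(\pi j^2)$, with $\varphi(0)=1/(\pi M)$. Its Fourier series is $(1-M|\omega|/2)_+$ on $[-\pi,\pi]$. There are at least $M/60$ integers with $|j|\le M/60$, so $\sum_j\varphi(j)w(j)\in[c,1]$. Let $\kappa$ be $\varphi w$ divided by this sum. It is non-negative, has sum $1$, is supported in $|j|\le mM$, and satisfies
\begin{align}
&\kappa(j)\ge c_0/M\quad(|j|\le M/60),\qquad \kappa(j)\le C_0M/j^2\quad(j\ne0),\label{space}\\
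&|\hat\kappa(\omega)|\le Ce^{-m}\quad(32/M<|\omega|\le\pi).\label{freq}
\end{align}
The last line follows from (\ref{tail}), because $\hat\kappa$ is a bounded multiple of the convolution of $\hat\varphi$ with $P$.

Fix an integer $K\ge2$ with $C_0/(K-1)^2\le c_0/2$. Let $k=\kappa\otimes\kappa$, and let $k'$ be the average of the two horizontal translates of $k$ by $\pm KM$. Put $h=k-k'$. By (\ref{space}), $h\ge c_0^2/(2M^2)$ on the square $|i_1|,|i_2|\le M/60$. Hence
\begin{equation}\label{hnorm}
\|h\|^2\ge c/M^2 .
\end{equation}
Moreover $|\hat h|\le2$ everywhere, and by (\ref{freq}) $|\hat h|\le Ce^{-m}$ outside the square $U=[-32/M,32/M]^2$.

\medskip\noindent{\it Step 2: parameters.}
Recall that $L\ge\ell\ge\max\{1,b\}$. Take
$$m=\lceil C_3L\rceil,\qquad M=\big\lceil C_4\sqrt{L/b}\,\big\rceil,$$
with $C_3$ so large that $|\hat h|\le e^{-3L}$ outside $U$. The constant $C_4\ge30$ is fixed in Step 3. Then $(m+K)M\le CL^{3/2}b^{-1/2}$. This is at most $S$ if the constant $c$ in the hypothesis is small enough. So $k$ and $k'$ are kernels in $\cP_S$, and (\ref{hnorm}) gives $\|h\|^2\ge cb/L$.

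\medskip\noindent{\it Step 3: the texture.}
Let $\Gamma$ be the grid of frequencies in $[-\pi,\pi]^2$ whose coordinates are multiples of $2\pi/(4S+1)$. Since $M\le S$, it has at most $CS^2/M^2$ points in $U$.

Every $u\in\cP_S$ with $|u|\le q$ satisfies $|\hat u|\le9qS^2\le e^{2L}$. The disc of this radius can be divided into $e^{CL}$ cells of diameter at most $e^{-L}/2$. So the vector $\hat u|_{\Gamma\cap U}$ falls into one of at most $\exp(C_5LS^2/M^2)$ products of cells, where $C_5$ does not depend on $C_4$. If $C_4^2\ge C_5$, this number is at most $e^{S^2b}$.

There are $(q+1)^{(2S+1)^2}>e^{S^2b}$ arrays on $B_S$ with values in $\{0,\dots,q\}$. Two of them therefore fall into the same product of cells. Their difference $u\ne0$ is an integer array with $|u|\le q$ and $|\hat u|\le e^{-L}/2$ on $\Gamma\cap U$.

It follows that $|\hat h\hat u|\le e^{-L}$ on all of $\Gamma$, both inside and outside $U$. The array $h\star u$ is supported in $B_{2S}$, so Parseval's identity on $\Gamma$ gives $\|h\star u\|\le e^{-L}$.

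\medskip\noindent{\it Step 4: the image.}
Let $x$ be the sum of the translates of $u$ by $(10Sj,0)$ for $1\le j\le R$. Let $\Omega$ be any finite set containing the corresponding translates of $B_{3S}$, which are disjoint. Then $\|h\star x\|^2=R\|h\star u\|^2\le Re^{-2L}$.

If $0\ne f\in\cP_{2S}$, then $f\star u$ is a product of nonzero Laurent polynomials. It is therefore nonzero, and it is supported in $B_{3S}$. So $f\star x$ is nonzero at $R$ or more positions of $\Omega$, and $\nu_{2S}(\Omega)\ge R$. $\square$

\end{document}
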